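\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sad}{\mathcal{S}_{\textit{adw}}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sS}{\mathsf{S}}

\title{Converse Lyapunov Results from Average Dwell-Time Stability:\\ Confined Systems up to Dimension Three\\ and Irreducible Linear Systems}
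\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Della Rossa and Tanwani showed that the multiple Lyapunov functions of average dwell-time theory exist exactly when all solutions obey a special bound involving the number of switches. They conjectured that this bound is equivalent to uniform asymptotic stability under average dwell-time $\tau$ for every chattering bound. We prove a converse theorem from the latter property for nonlinear systems of dimension at most three. For each $\tau'>\tau$, the Lyapunov inequalities for $\tau'$ can be solved on any compact set that omits the origin. They can be solved globally under a confinement condition, which is necessary and which holds whenever there is a common weak Lyapunov function. Examples show that none of the three restrictions (dimension, confinement, $\tau'>\tau$) can be removed, so the conjecture is false as stated. For linear subsystems, its exponential version holds without any loss for irreducible or planar families, and fails for a reducible family in dimension three.
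\end{abstract}

\section*{Introduction}

Switching among asymptotically stable subsystems can destroy stability, and a standard remedy is to limit how often the switches occur. The average dwell-time constraint of Hespanha and Morse~\cite{HM} allows one switch every $\tau$ units of time on average, together with bursts whose size is limited by a chattering bound $N_0$. Stability under this constraint is usually certified by one Lyapunov function per subsystem, with a decay inequality along each flow and a comparison inequality between modes~\cite{HM,LTL}. These inequalities involve neither the flow maps nor $N_0$. It is then important to know whether every stable system can be certified in this way.

Converse theorems are available for dwell-time signals~\cite{Wirth,DR}. For one fixed $N_0$, the converse theory of hybrid systems~\cite{CTG} gives functions that depend on $N_0$ and on a timer. For the classical inequalities, the converse theorem is due to Della Rossa and Tanwani~\cite{DT}. Its hypothesis, called $\tau$-UGB, is an estimate of a prescribed exponential form which must hold for \emph{all} switching signals, however fast. Conjecture~1 of~\cite{DT} asserts that it can be replaced by the property that the inequalities are meant to certify, namely uniform asymptotic stability for each $N_0$. We call that property $\tau$-ADT stability.

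We show that both parts of the conjecture, asymptotic and exponential, are false, and we prove the following corrected statements.
\begin{itemize}[leftmargin=*]
\item In dimension $n\le 3$, $\tau$-ADT stability gives Lyapunov functions for every $\tau'>\tau$ on every compact set not containing the origin. It gives global ones under a necessary confinement condition. It is even enough to assume, in place of $\tau$-ADT stability, that the subsystems are globally asymptotically stable and that no slowly switching periodic solution exists (Theorems~\ref{thm:main} and~\ref{thm:compact}).
\item Confinement and the strict inequality $\tau'>\tau$ cannot be dropped, and the dimension is sharp. For each $n\ge4$, there is a smooth system along which $|x|$ never increases, which is $\tau$-ADT stable for \emph{every} $\tau$ and is $\tau$-UGB for \emph{no} $\tau$.
\item For irreducible linear families of any dimension, and for all planar ones, the exponential part of the conjecture holds with the same $\tau$ and the same decay rate (Theorem~\ref{thm:linear}).
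\end{itemize}

The main tool is a closing lemma in $\R^3$ that nearly preserves the switching frequency (Proposition~\ref{prop:closing}). It uses no perturbation of the system and no robustness, genericity or controllability assumption. The closest earlier work is that of Bochi and Morris~\cite{BM}. They prove a Poincar\'e--Bendixson theorem for families of curves on the two-sphere that are closed under concatenation, and deduce that periodic stability implies uniform stability under arbitrary switching for linear systems in $\R^3$. Their key step is that a recurrent injective curve on the sphere has short arcs whose endpoints are nearly joined again in the opposite order. The resulting loops may switch arbitrarily fast. Here the trajectories need not lie on a sphere and the frequency must be kept, so we prove a reversal property for whole curves, at the level of invariant measures. The proof uses the argument of Moore's triod theorem~\cite{Moore} and asymptotic winding numbers in the spirit of~\cite{Sch}.

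Section~\ref{sec:sys} fixes the systems and signals. Section~\ref{sec:stab} reviews the stability notions and gives a first counterexample. Section~\ref{sec:main} contains the converse results and the examples showing their sharpness. Section~\ref{sec:lin} treats linear subsystems, and Section~\ref{sec:concl} concludes. The closing lemma is proved in the Appendix.

\smallskip\noindent
\textbf{Notation:} We write $\R_+=[0,\infty)$, and $\cK_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions. The $k$-th iterate of a map $\gamma$ is $\gamma^{\circ k}$. The spectral radius is $\varrho$, one-dimensional Hausdorff measure is $\cH^1$, and $\Sph$ is the two-sphere. Results of~\cite{DT} are numbered as in its arXiv version.

\section{Switched Systems and Classes of Signals}\label{sec:sys}

Let $\cI=\{1,\dots,m\}$. Throughout, the vector fields satisfy the standing assumption of~\cite{DT}.

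\begin{assumption}
Each $f_i:\R^n\to\R^n$, $i\in\cI$, is locally Lipschitz on $\R^n\setminus\{0\}$ and vanishes at $0$. From every initial state, $\dot x=f_i(x)$ has a unique forward solution $\Phi_i(t,x)$, defined for all $t\ge0$.
\end{assumption}

Let $\cS$ be the set of right-continuous signals $\sigma:\R_+\to\cI$ with finitely many discontinuities on bounded intervals. We denote by $\Phi_\sigma(t,x)$ the solution, with initial state $x$, of
\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)).
\end{equation}
The Dini derivative of $W$ along $f_i$ is $D^+_{f_i}W(x)=\limsup_{h\to0^+}\big(W(\Phi_i(h,x))-W(x)\big)/h$.

Let $N_\sigma(s,t)$ be the number of discontinuities of $\sigma$ in $(s,t]$. The count used in~\cite{DT} differs from this one by at most $1$. This only changes constants and shifts $N_0$, so the results quoted below are unaffected.

\begin{defn}[Signals and Cycles]
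For $\tau>0$ and $N_0\in\N$, set
\begin{align*}
\Sad(\tau,N_0)&=\{\sigma\in\cS\mid N_\sigma(s,t)\le N_0+(t-s)/\tau\ \text{ for all }t\ge s\ge0\},\\
\bar\cS(\tau)&=\{\sigma\in\cS\mid \textstyle\sup_{t\ge0}\,(N_\sigma(0,t)-t/\tau)<\infty\}.
\end{align*}
A signal of period $T>0$ is \emph{$\tau$-slow} if $N_\sigma(0,T)\le T/\tau$. A \emph{$\tau$-cycle} is a solution with $\Phi_\sigma(T,x)=x\ne0$, where $\sigma$ has period $T$ and is $\tau$-slow.
\end{defn}

Each class $\Sad(\tau,N_0)$ is invariant under time shifts and is contained in $\bar\cS(\tau)$. A $\tau$-slow periodic signal belongs to $\Sad(\tau,N_0)$ for $N_0\ge N_\sigma(0,T)$.

\begin{rem}[Limits of solutions]\label{rem:limit}
Suppose that solutions $x_j$, with signals $\sigma_j$, stay in a compact set $K\subset\R^n\setminus\{0\}$ on $[0,T_j]$, where $T_j\to\infty$. Suppose also that their numbers of switches are uniformly bounded on each bounded interval. Pass to a subsequence along which $x_j$ converges locally uniformly and, for every $k$, the $k$-th switching time converges in $[0,\infty]$ and the $k$-th mode is eventually constant. By the integral form of~\eqref{eq:sys}, the limit is a solution for some $\sigma\in\cS$. For $s,t$ outside a locally finite set, $\sigma_j(t)\to\sigma(t)$ and $N_\sigma(s,t)\le\liminf_jN_{\sigma_j}(s,t)$. By right-continuity, the bounds $N_\sigma(0,t)\le t/\tau$ and $N_\sigma(s,t)\le N_0+(t-s)/\tau$ pass to the limit. The same extraction works on a fixed compact interval.
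\end{rem}

\section{Stability Notions: Review and Preliminary Results}\label{sec:stab}

\begin{defn}[Stability and Jump Dependent Bounds]
Let $\tau,\rho>0$ and $\widetilde\cS\subseteq\cS$. In each item, the inequality is required for all $x\in\R^n$ and $t\ge0$. System~\eqref{eq:sys} is
\begin{itemize}[leftmargin=*]
\item \emph{UGAS} w.r.t.\ $\widetilde\cS$ if there is $\beta\in\mathcal{KL}$ with $|\Phi_\sigma(t,x)|\le\beta(|x|,t)$ for all $\sigma\in\widetilde\cS$, and \emph{UGES$_\rho$} if one can take $\beta(r,t)=Me^{-\rho t}r$;
\item \emph{$\tau$-ADT stable} if it is UGAS w.r.t.\ $\Sad(\tau,N_0)$ for every $N_0\in\N$;
\item \emph{$\tau$-UGB} if there are $\eta_1,\eta_2\in\cK_\infty$ and $\alpha\ge0$ with
\[
|\Phi_\sigma(t,x)|\le\eta_1\big(e^{\alpha\tau N_\sigma(0,t)-(1+\alpha)t}\,\eta_2(|x|)\big)\qquad\forall\sigma\in\cS;
\]
\item \emph{$\tau$-UGEB$_\rho$} if there are $M>0$ and $\alpha\ge0$ with $|\Phi_\sigma(t,x)|\le Me^{\alpha\tau N_\sigma(0,t)-(\rho+\alpha)t}|x|$ for all $\sigma\in\cS$.
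\end{itemize}
Subsystem $i$ is \emph{GAS} if~\eqref{eq:sys} is UGAS w.r.t.\ the constant signal $i$.
\end{defn}

\begin{thm}[{\cite[Theorem~1 and Lemma~3]{DT}}]\label{thm:DT}
System~\eqref{eq:sys} is $\tau$-UGB if and only if there are $\alpha\ge0$, $\alpha_1,\alpha_2\in\cK_\infty$ and functions $W_1,\dots,W_m:\R^n\to\R$, locally Lipschitz on $\R^n\setminus\{0\}$, such that for all $x\in\R^n$ and $i,j\in\cI$,
\begin{subequations}\label{eq:L}
\begin{gather}
\alpha_1(|x|)\le W_i(x)\le\alpha_2(|x|),\label{eq:La}\\
D^+_{f_i}W_i(x)\le-(1+\alpha)W_i(x),\label{eq:Lb}\\
W_i(x)\le e^{\alpha\tau}W_j(x).\label{eq:Lc}
\end{gather}
\end{subequations}
In that case the system is $\tau$-ADT stable, and every solution with $\sigma\in\bar\cS(\tau)$ tends to $0$.
\end{thm}

Conjecture~1 of~\cite{DT} has two parts. The first says that $\tau$-ADT stability implies $\tau$-UGB. The second says that UGES$_\rho$ w.r.t.\ $\Sad(\tau,N_0)$ for every $N_0$ implies $\tau$-UGEB$_\rho$. We begin by rewriting the $\tau$-UGB estimate.

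\begin{lemma}\label{lem:theta}
System~\eqref{eq:sys} is $\tau$-UGB if and only if there are $\theta\in[0,\tau)$ and $a_1,a_2\in\cK_\infty$ with
\begin{equation}\label{eq:theta}
a_1(|\Phi_\sigma(t,x)|)\le e^{\theta N_\sigma(0,t)-t}a_2(|x|)\qquad\forall\sigma\in\cS,\ x\in\R^n,\ t\ge0.
\end{equation}
Hence $\tau$-UGB implies $\tau'$-UGB for some $\tau'<\tau$, and $\tau$-UGEB$_\rho$ implies $\tau$-UGB.
\end{lemma}
\begin{proof}
The two estimates correspond through $\theta=\alpha\tau/(1+\alpha)$, $a_1^{1+\alpha}=\eta_1^{-1}$ and $a_2^{1+\alpha}=\eta_2$. For the last claim, raise the $\tau$-UGEB$_\rho$ estimate to the power $1/(\rho+\alpha)$.
\end{proof}

The next condition makes no reference to a rate of decay. It forbids slowly switching solutions from making arbitrarily large or arbitrarily deep excursions between two given scales.

\begin{defn}[Confinement]
System~\eqref{eq:sys} is \emph{$\tau$-confined} if, for all $r,R>0$, there is a compact set $K\subset\R^n\setminus\{0\}$ such that
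\[
|x|\le R,\quad |\Phi_\sigma(t,x)|\ge r,\quad N_\sigma(0,t)\le t/\tau\qquad\Longrightarrow\qquad\Phi_\sigma([0,t],x)\subset K.
\]
It is \emph{uniformly globally stable} (UGS) if there is $\gamma\in\cK_\infty$ with $|\Phi_\sigma(t,x)|\le\gamma(|x|)$ for all $\sigma\in\cS$, $x$ and $t$.
\end{defn}

UGS holds if there is a common weak Lyapunov function, by which we mean a continuous, positive definite, radially unbounded function that does not increase along any subsystem. Such functions are the usual starting point of invariance principles under average dwell-time; see~\cite{MG}.

If the subsystems are GAS, there is $\gamma\in\cK_\infty$, with $\gamma(r)>r$ for $r>0$, such that $|\Phi_i(t,x)|\le\gamma(|x|)$ for all $i$. Then
\begin{equation}\label{eq:gain}
|\Phi_\sigma(t,x)|\le\gamma^{\circ(N_\sigma(0,t)+1)}(|x|)\qquad\forall\sigma\in\cS.
\end{equation}

\begin{lemma}\label{lem:conf}
A UGS system is $\tau$-confined for every $\tau>0$. A $\tau$-UGB system is $\tau$-confined.
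\end{lemma}
\begin{proof}
Under UGS, $|x|\le R$ and $|\Phi_\sigma(t,x)|\ge r$ give $\gamma^{-1}(r)\le|\Phi_\sigma(s,x)|\le\gamma(R)$ for $s\in[0,t]$. Under $\tau$-UGB, if also $N_\sigma(0,t)\le t/\tau$, then~\eqref{eq:theta} gives $a_1(r)\le e^{-(1-\theta/\tau)t}a_2(R)$. Thus $t$ and $N_\sigma(0,t)$ are bounded in terms of $r$ and $R$. By~\eqref{eq:gain}, the first argument applies with a fixed iterate of $\gamma$.
\end{proof}

The comparison functions in~\eqref{eq:theta} can be recovered from a finiteness property alone.

\begin{lemma}\label{lem:crit}
Suppose that the subsystems are GAS and that, for some $\theta>0$ and all $r,R>0$,
\[
B(r,R):=\sup\{t-\theta N_\sigma(0,t)\mid\sigma\in\cS,\ t\ge0,\ |x|\le R,\ |\Phi_\sigma(t,x)|\ge r\}<\infty.
\]
Then~\eqref{eq:sys} is $\tau$-UGB for every $\tau>\theta$.
\end{lemma}
\begin{proof}
Choose a continuous nondecreasing $b:\R_+\to\R_+$ with $b(s)\ge B(1/s,s)$ for $s\ge1$ and $b$ constant on $[0,1]$. Let $y=\Phi_\sigma(t,x)\ne0$ and $N=N_\sigma(0,t)$. Taking $s=\max\{1,|x|,1/|y|\}$ gives
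\[
t-\theta N\le b(|x|)+b(1/|y|).
\]
Fix $\varepsilon\in(0,\tau-\theta)$ and $\gamma$ as in~\eqref{eq:gain}. Let $a$ map $[1,\gamma(1)]$ affinely and increasingly onto $[1,e^\varepsilon]$, and extend it by $a\circ\gamma=e^\varepsilon a$ and $a(0)=0$. The forward iterates of $1$ under $\gamma$ tend to $\infty$ and the backward ones tend to $0$, so $a\in\cK_\infty$. By~\eqref{eq:gain}, $a(|y|)\le e^{\varepsilon(N+1)}a(|x|)$. Combining the two inequalities,
\[
a(|y|)e^{-b(1/|y|)}\le e^{(\theta+\varepsilon)N-t}\,a(|x|)e^{\varepsilon+b(|x|)}.
\]
Both $r\mapsto a(r)e^{-b(1/r)}$ and $r\mapsto a(r)e^{\varepsilon+b(r)}$ are of class $\cK_\infty$, so Lemma~\ref{lem:theta} applies.
\end{proof}

\subsection{Exponential stability for every chattering bound does not imply $\tau$-UGB}

\begin{example}\label{ex:cascade}
Let $0<\varepsilon<1/24$, and consider on $\R^2\times\R$ the linear system
\[
\dot x=B_\sigma x,\qquad\dot y=-\varepsilon y+x_2,\qquad B_1=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\quad B_2=B_1^\top.
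\]
We have $\|e^{tB_i}\|\le(1+4t)e^{-t}\le4e^{-t/2}$ and $(\ln4)/6<1/4$. Hence $|x(t)|\le4^{N_0+1}e^{-t/4}|x(0)|$ for $\sigma\in\Sad(6,N_0)$. By variation of constants, the system is UGES$_\varepsilon$ w.r.t.\ $\Sad(6,N_0)$ for every $N_0$.

Now start from $x=(0,1)$, $y=0$. All coordinates stay nonnegative. Applying mode $1$ and then mode $2$, each for time $1/2$, replaces $x_2$ by $e^{-1}(2x_1+5x_2)\ge e^{1/2}x_2$. Do this $k$ times, and then use mode $1$ for time $s=k/(2\varepsilon)$. At the final time $t=k+s$,
\[
y(t)\ge e^{k/2}\int_0^1e^{-\varepsilon(s-u)}e^{-u}\,du\ge1-e^{-1},\qquad N_\sigma(0,t)=2k.
\]
For $\theta\le1/(4\varepsilon)$ we have $\theta N_\sigma(0,t)-t\le-k$, so~\eqref{eq:theta} fails as $k\to\infty$. The system is therefore neither $\tau$-UGB nor $\tau$-UGEB$_\rho$, for any $\tau\le1/(4\varepsilon)$ and any $\rho>0$. Taking $\tau=6$ refutes both parts of the conjecture, and the gap grows without bound as $\varepsilon\to0$.
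\end{example}

\section{Converse Lyapunov Results for $\tau$-ADT Stability}\label{sec:main}

The failure in Example~\ref{ex:cascade} comes from ever larger excursions. Our main result says that up to dimension three, and up to the endpoint value of $\tau$, excursions towards $0$ or infinity are the only obstruction.

\begin{thm}\label{thm:main}
Suppose that the subsystems are GAS, and let $\tau_0\ge0$. Consider the following statements.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\tau>\tau_0$, there are functions $W_1,\dots,W_m$ as in Theorem~\ref{thm:DT}, satisfying~\eqref{eq:L} on $\R^n$.
\item For every $\tau>\tau_0$, the system is $\tau$-confined and each solution with $\sigma\in\bar\cS(\tau)$ tends to $0$.
\item For every $\tau>\tau_0$, the system is $\tau$-confined and $\tau$-ADT stable.
\item For every $\tau>\tau_0$, the system is $\tau$-confined and has no $\tau$-cycle.
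\end{enumerate}
In every dimension, (a)$\Leftrightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d). If $n\le3$, all four statements are equivalent.
\end{thm}

By Lemma~\ref{lem:conf}, confinement is automatic for UGS systems. This identifies the best average dwell-time that~\eqref{eq:L} can certify for them.

\begin{cor}\label{cor:ugs}
If $n\le3$, the subsystems are GAS and~\eqref{eq:sys} is UGS, then, with $\inf\emptyset=\infty$ and $\sup\emptyset=0$,
\[
\inf\{\tau\mid\text{\eqref{eq:L} is solvable on }\R^n\}=\inf\{\tau\mid\text{\eqref{eq:sys} is $\tau$-ADT stable}\}=\sup\{\tau\mid\text{\eqref{eq:sys} has a $\tau$-cycle}\}.
\]
\end{cor}

On compact sets away from the origin, confinement is not needed.

\begin{thm}\label{thm:compact}
Let $n\le3$. Suppose that the subsystems are GAS and that there is no $\tau$-cycle; both hold if~\eqref{eq:sys} is $\tau$-ADT stable. Then, for every $\tau'>\tau$ and every compact $K\subset\R^n\setminus\{0\}$, there are Lipschitz functions $W_1,\dots,W_m$ satisfying~\eqref{eq:L} on $K$, with $\tau'$ in place of $\tau$.
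\end{thm}

The proofs rest on two statements. The first is a standard selection of initial times, as in the Pliss lemma. The second is the closing lemma, proved in Appendix~\ref{app:closing}.

\begin{lemma}\label{lem:pliss}
Let $\theta>0$ and let $K\subset\R^n\setminus\{0\}$ be compact. Suppose that $t-\theta N_\sigma(0,t)$ is unbounded above as $(\sigma,t,x)$ ranges over the triples with $\Phi_\sigma([0,t],x)\subset K$. Then some solution stays in $K$ forever and satisfies $N_\sigma(0,t)\le t/\theta$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Take solutions in $K$ with $T_j-\theta N_{\sigma_j}(0,T_j)\to\infty$. Let $s_j$ maximize $\theta N_{\sigma_j}(0,s)-s$ over $[0,T_j]$. The maximum is nonnegative, and it is attained at $0$ or at a switching time. Then $N_{\sigma_j}(s_j,s_j+t)\le t/\theta$ for $0\le t\le T_j-s_j$, and
\[
T_j-s_j\ge T_j-\theta N_{\sigma_j}(0,s_j)\ge T_j-\theta N_{\sigma_j}(0,T_j)\to\infty.
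\]
Apply Remark~\ref{rem:limit} to the solutions shifted by $s_j$.
\end{proof}

\begin{prop}[Closing lemma]\label{prop:closing}
Let $n\le3$ and $\theta>0$, and suppose that subsystem $1$ is GAS. If a solution with $N_\sigma(0,t)\le t/\theta$ for all $t\ge0$ stays in a compact subset of $\R^n\setminus\{0\}$, then~\eqref{eq:sys} has a $\tau$-cycle for every $\tau\in(0,\theta)$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:DT} and Lemma~\ref{lem:conf}, (a) implies (b) and (c). The signal of a $\tau$-cycle lies in some $\Sad(\tau,N_0)$, so (c) implies (d).

Assume now either (b), or (d) with $n\le3$. Fix $\tau>\tau_0$ and $\theta\in(\tau_0,\tau)$. No solution with $N_\sigma(0,t)\le t/\theta$ for all $t$ stays in a compact subset of $\R^n\setminus\{0\}$. Under (b), this is because $\sigma\in\bar\cS(\theta)$. Under (d), it is because Proposition~\ref{prop:closing} would give a $\tau_1$-cycle with $\tau_1\in(\tau_0,\theta)$. By Lemma~\ref{lem:pliss}, the quantity $t-\theta N_\sigma(0,t)$ is bounded above along the solutions contained in any given compact $K\subset\R^n\setminus\{0\}$.

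Given $r$ and $R$, take the set $K$ provided by $\theta$-confinement. Every solution that contributes a nonnegative value to $B(r,R)$ lies in $K$, so $B(r,R)<\infty$. Lemma~\ref{lem:crit} gives $\tau$-UGB, and Theorem~\ref{thm:DT} gives (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ugs}]
A $\tau$-cycle is a $\tau'$-cycle for all $\tau'\le\tau$, so the three numbers are listed in nonincreasing order. If the last is finite, take it as $\tau_0$ and apply (d)$\Rightarrow$(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
We localize the supremum construction of~\cite{DT}. Choose $\theta>\tau$ and $\varepsilon\in(0,1)$ with $\theta<(1-\varepsilon)\tau'$. Let $\chi:\R^n\to[0,1]$ be Lipschitz, equal to $1$ near $K$, with compact support $K'\subset\R^n\setminus\{0\}$. By Lemma~\ref{lem:pliss} and Proposition~\ref{prop:closing}, there is $C\ge0$ such that $t-\theta N_\sigma(0,t)\le C$ along all solutions in $K'$. Let $\Psi_\sigma$ be the solution map of the globally Lipschitz system $\dot x=\chi(x)f_\sigma(x)$, and define
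\[
U_i(x)=\sup_{\sigma\in\cS,\ t\ge0}\Big\{\int_0^t\chi(\Psi_\sigma(s,x))\,ds-\varepsilon t-\theta N_\sigma(0,t)-\theta\,\mathbf 1_{\{\sigma(0)\ne i\}}\Big\}.
\]
If $\chi(x)=0$, the integral vanishes. Otherwise $\chi$ stays positive along $\Psi_\sigma(\cdot,x)$. Using the integral as a new time then turns this curve into a solution of~\eqref{eq:sys} in $K'$ with the same number of switches. In both cases the expression in braces is at most $C-\varepsilon t$. Thus $0\le U_i\le C$, and only times $t\le C/\varepsilon$ matter. By Gronwall's inequality, $U_i$ is a supremum of uniformly Lipschitz functions, so it is Lipschitz.

Clearly $|U_i-U_j|\le\theta$. For $x\in K$ and small $h>0$, placing mode $i$ for time $h$ in front of any signal gives $U_i(x)\ge(1-\varepsilon)h+U_i(\Phi_i(h,x))$. Define $\alpha>0$ and $W_i$ by
\[
\frac{\alpha}{1+\alpha}=\frac{\theta}{(1-\varepsilon)\tau'},\qquad W_i=\exp\Big(\frac{1+\alpha}{1-\varepsilon}\,U_i\Big).
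\]
Then~\eqref{eq:Lb} and~\eqref{eq:Lc} hold on $K$ for $\tau'$. Since the $W_i$ are positive and continuous, \eqref{eq:La} holds on $K$ with linear $\alpha_1,\alpha_2$.
\end{proof}

\subsection{The dimension and the strict inequality are sharp}

The next example carries solutions that switch rarely in the long run, but need ever longer bursts of switches to avoid converging. Two incommensurate rotations are also the basis of Morris's four-dimensional example for periodic stability under arbitrary switching, described in~\cite[Section~1]{BM}.

\begin{example}\label{ex:four}
Identify $\R^4$ with $\mathbb C^2$ and let $J(z_1,z_2)=(\mathrm iz_1,\sqrt2\,\mathrm iz_2)$. Write the points of the torus $\mathbb T=\{|z_1|=|z_2|=1\}$ as $(e^{\mathrm i\varphi},e^{\mathrm i(\sqrt2\varphi+u)})$, with $\varphi\in[0,2\pi)$ and $u\in[-\pi,\pi)$. Under the flow of $J$, the angle $\varphi$ grows at unit speed. The coordinate $u$ is constant during each turn and increases by $2\pi\sqrt2$, modulo $2\pi$, at its end. For $k\ge1$, set
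\[
Q_k=\{2^{-k-1}<\varphi<2^{-k},\ |u|<2^{-k}\},\qquad Z_1=\mathbb T\setminus\bigcup_{k\text{ odd}}Q_k,\qquad Z_2=\mathbb T\setminus\bigcup_{k\text{ even}}Q_k.
\]
For $i=1,2$, let $g_i\ge0$ be a $C^\infty$ function on $\R^4$ whose zero set is the closed set $\bigcup_{l=1}^\infty lZ_i$. Define
\[
f_i(x)=\frac{Jx-g_i(x)x}{1+|x|^2}.
\]
Since $\frac{d}{dt}\ln|x|=-g_\sigma(x)/(1+|x|^2)\le0$, the system is UGS.

\emph{The system is $\tau$-ADT stable for every $\tau>0$.} Suppose that UGAS fails for some $\Sad(\tau,N_0)$. As $|x|$ is nonincreasing, there are then solutions with signals in this class that stay in a fixed annulus $0<r\le|x|\le R$ for arbitrarily long times. Along them, $\int g_\sigma(x)\,dt$ is uniformly bounded. We can therefore find subintervals whose lengths tend to infinity and on which this integral tends to $0$. Remark~\ref{rem:limit} gives a solution with $\sigma\in\Sad(\tau,N_0)$ and $g_{\sigma(t)}(x(t))=0$ for all $t$. It follows the irrational flow on one torus $l\mathbb T$, so for every $k$ it makes a turn with $|u|<2^{-k}$. In that turn it crosses $lQ_k,\dots,lQ_1$, which forces $k-1$ switches. All turns have the same duration, so this is impossible for large $k$.

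\emph{The system is $\tau$-UGB for no $\tau>0$.} On $l\mathbb T$, use mode $2$ while crossing a box $lQ_k$ with $k$ odd, and mode $1$ otherwise. The solution stays on $l\mathbb T$. A turn with coordinate $u$ needs $2\,\#\{k\text{ odd}\mid|u|<2^{-k}\}$ switches, and the mean of this number over $u$ is
\[
\frac2\pi\sum_{k\text{ odd}}2^{-k}=\frac4{3\pi}<1.
\]
Averaging over the initial value of $u$, we find for each $L\in\N$ a solution on $l\mathbb T$ that makes $L$ turns, in time $2\pi(1+2l^2)L$, with at most $L$ switches. Given $\tau$, fix $l$ with $2\pi(1+2l^2)>\tau$ and let $L\to\infty$. This contradicts~\eqref{eq:theta}, and it shows that~\eqref{eq:L} cannot hold even on the compact set $l\mathbb T$.

Thus both (c)$\Rightarrow$(a) in Theorem~\ref{thm:main} and Theorem~\ref{thm:compact} fail for $n=4$. Appending coordinates with $\dot z=-z$ covers every $n>4$.
\end{example}

\begin{example}\label{ex:end}
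On $\R^2$, let $J$ be the rotation by $\pi/2$. Let $g_1,g_2\ge0$ be smooth, and let them vanish exactly on the closed upper halves and the closed lower halves, respectively, of the circles $|x|=l$, $l=1,2,\dots$ Set
\[
f_i(x)=\Big(1+\frac1{1+|x|^2}\Big)Jx-g_i(x)x.
\]
This system is UGS. A solution stays on the circle $|x|=l$ exactly when it uses mode $1$ on the upper half and mode $2$ on the lower half. A half-turn lasts $t_l<\pi$, so such a signal lies in no $\Sad(\pi,N_0)$. The limit argument of Example~\ref{ex:four} then shows that the system is $\pi$-ADT stable. Since $t_l\to\pi$, it has a $\tau$-cycle for every $\tau<\pi$. By Lemma~\ref{lem:theta} it is not $\pi$-UGB. So the equivalence in Theorem~\ref{thm:main} does not hold for each $\tau$ separately.
\end{example}

\section{The Case of Linear Subsystems}\label{sec:lin}

Let $f_i(x)=A_ix$ and $\cA=\{A_1,\dots,A_m\}$. By~\cite[Corollary~1]{DT}, the system is $\tau$-UGEB$_\rho$ if and only if there are norms $v_1,\dots,v_m$ and $\alpha\ge0$ with
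\begin{equation}\label{eq:norms}
D^+_{A_i}v_i(x)\le-(\rho+\alpha)v_i(x),\qquad v_i(x)\le e^{\alpha\tau}v_j(x),\qquad\forall x\in\R^n,\ i,j\in\cI.
\end{equation}
The family $\cA$ is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\R^n$. In a suitable basis, any family is block triangular with irreducible families of diagonal blocks.

\begin{thm}\label{thm:linear}
Let $\tau,\rho>0$.
\begin{enumerate}[leftmargin=*]
\item Suppose that $\cA$ is irreducible or that $n=2$. The system is UGES$_\rho$ w.r.t.\ $\Sad(\tau,N_0)$ for every $N_0$ if and only if there are norms and $\alpha\ge0$ satisfying~\eqref{eq:norms}.
\item For any $\cA$, the system is UGES$_{\rho'}$ w.r.t.\ $\Sad(\tau,N_0)$ for every $N_0$ and every $\rho'\in(0,\rho)$ if and only if each irreducible diagonal family has norms satisfying~\eqref{eq:norms}, with its own $\alpha\ge0$.
\end{enumerate}
\end{thm}

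A \emph{word} is a sequence $w=((i_1,t_1),\dots,(i_k,t_k))$ with $k\ge1$, $i_l\in\cI$ and $t_l\ge0$. We put
\[
\Pi(w)=e^{t_kA_{i_k}}\cdots e^{t_1A_{i_1}},\qquad c(w)=\tau k-(t_1+\dots+t_k).
\]
The cost $c$ is additive under concatenation. If $c(w)\le0$, the periodic repetition of $w$ is $\tau$-slow. The next lemma combines the known quasi-multiplicativity of irreducible families~\cite{Feng} with a convexity argument of the kind used for the joint spectrum~\cite{BS}.

\begin{lemma}\label{lem:sep}
Let $\cA$ be irreducible, and suppose that $\varrho(\Pi(w))\le1$ whenever $c(w)\le0$. Then there are $M>0$ and $\alpha\ge0$ such that $\|\Pi(w)\|\le Me^{\alpha c(w)}$ for every word $w$.
\end{lemma}
\begin{proof}
The span $\mathfrak A$ of the matrices $\Pi(w)$ is an algebra containing $I$ and $\cA$. By irreducibility, $\mathfrak Ay=\R^n$ for all $y\ne0$. This has two consequences. First, $X\mathfrak AY\ne\{0\}$ whenever $X,Y\ne0$. Second, if $X\in\mathfrak A$ and $\operatorname{tr}(ZX)=0$ for all $Z\in\mathfrak A$, then $X=0$. Indeed, all powers of each $ZX$ have zero trace, so $ZX$ is nilpotent, whereas $Xy\ne0$ would allow us to choose $Z$ with $ZXy=y$.

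Let $U$ be a finite set of words whose matrices span $\mathfrak A$. By compactness, homogeneity and $\varrho\ge|\operatorname{tr}|/n$, there is $C\ge\max_{u\in U}|c(u)|$ such that, for all $X,Y\in\mathfrak A$,
\[
\max_{u\in U}\|X\Pi(u)Y\|\ge e^{-C}\|X\|\|Y\|,\qquad\max_{u\in U}\varrho(\Pi(u)X)\ge e^{-C}\|X\|.
\]
Given words $w_1,\dots,w_p$, use the first inequality $p-1$ times and the second once. We obtain a word $w$ with
\[
c(w)\le\sum_{l=1}^p\big(c(w_l)+C\big),\qquad\ln\varrho(\Pi(w))\ge\sum_{l=1}^p\big(\ln\|\Pi(w_l)\|-C\big).
\]
By the hypothesis, no finite sum of the points $(c(w)+C,\ \ln\|\Pi(w)\|-C)$ lies in the open cone $\{(a,b)\mid a<0<b\}$. Approximating the weights by rationals, we see that no convex combination of them lies there either. By separation, there are $\alpha,\beta\ge0$, not both zero, with
\[
\beta\big(\ln\|\Pi(w)\|-C\big)\le\alpha\big(c(w)+C\big)\qquad\text{for all }w.
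\]
Since $c(w)+C$ takes negative values, $\beta\ne0$. Normalize $\beta=1$ and take $M=e^{(1+\alpha)C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{(Sufficiency):} Let $\sigma\in\Sad(\tau,N_0)$. Under~\eqref{eq:norms}, the transition matrix from $s$ to $t$ has norm at most $Me^{\alpha\tau N_0}e^{-\rho(t-s)}$. This settles Item~1. In Item~2 the bound holds for each diagonal block. Variation of constants then bounds the whole transition matrix from $0$ to $t$ by $M'(1+t)^{n-1}e^{-\rho t}$, with $M'$ depending on $N_0$ but not on $\sigma$.

\emph{(Necessity):} Replace each $A_i$ by $A_i+\rho I$. Apply either stability hypothesis to $\tau$-slow periodic signals, letting $\rho'\to\rho$ in Item~2. This gives $\varrho(\Pi(w))\le1$ whenever $c(w)\le0$, and the diagonal blocks inherit this property. A signal on $[0,t]$ is described by a word with $N_\sigma(0,t)+1$ letters. So Lemma~\ref{lem:sep} says that each irreducible diagonal family of the original system is $\tau$-UGEB$_\rho$, and the norms exist. This proves Item~2 and the irreducible case of Item~1.

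If $n=2$ and $\cA$ is reducible, then $A_i+\rho I=\left[\begin{smallmatrix}a_i&b_i\\0&d_i\end{smallmatrix}\right]$ in some basis. Constant signals show that $a_i,d_i\le0$, and that $b_i=0$ if $a_i=d_i=0$. Hence $|b_i|\le C(|a_i|+|d_i|)$ for some $C$. For any $\sigma\in\cS$, the diagonal entries of the shifted transition matrix lie in $(0,1]$, and its remaining entry satisfies
\[
\Big|\int_0^te^{\int_s^ta_\sigma}\,b_{\sigma(s)}\,e^{\int_0^sd_\sigma}\,ds\Big|\le C\int_0^t\Big(|a_{\sigma(s)}|e^{\int_s^ta_\sigma}+|d_{\sigma(s)}|e^{\int_0^sd_\sigma}\Big)ds\le2C.
\]
The system is thus $\tau$-UGEB$_\rho$ with $\alpha=0$.
\end{proof}

Example~\ref{ex:cascade} shows that Item~1 fails for reducible families when $n=3$. Lemma~\ref{lem:sep} also gives a local converse for nonlinear systems in every dimension.

\begin{cor}
Let the $f_i$ be of class $C^1$, with $A_i=Df_i(0)$. Suppose that the linearized system is either exponentially stable uniformly over $\cS$, or is irreducible with $\sup_w\|\Pi(w)\|=\infty$. If~\eqref{eq:sys} is $\tau$-ADT stable, then for every $\tau'>\tau$ there are powers of norms that satisfy~\eqref{eq:L} near the origin, with $\tau'$ in place of $\tau$.
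\end{cor}
\begin{proof}
We claim that the linearized system is $\tau'$-UGEB$_\rho$ for some $\rho>0$. In the first case this holds with $\alpha=0$. In the second, let $c(w)\le0$. The origin is a stable fixed point of the nonlinear period map of $w$, whose derivative there is $\Pi(w)$, so $\varrho(\Pi(w))\le1$. Lemma~\ref{lem:sep} gives $\|\Pi(w)\|\le Me^{\alpha_0c(w)}$, and $\alpha_0>0$ because the products are unbounded. The claim follows with $\alpha=\alpha_0\tau/\tau'$ and $\rho=\alpha_0-\alpha$.

Take norms and $\alpha$ satisfying~\eqref{eq:norms} for $\tau'$ and $\rho$. Near the origin,
\[
D^+_{f_i}v_i(x)\le D^+_{A_i}v_i(x)+v_i(f_i(x)-A_ix)\le-(\rho/2+\alpha)v_i(x).
\]
So the functions $W_i=v_i^{2/\rho}$ satisfy~\eqref{eq:L} there, with $2\alpha/\rho$ in place of $\alpha$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The conjecture of~\cite{DT} is false as stated. Its conclusion is nevertheless correct, up to an arbitrarily small increase of $\tau$, for confined systems of dimension at most three. For irreducible or planar linear families its exponential version is exact. The table collects the answers to the question of whether stability for every chattering bound yields the classical Lyapunov functions.

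\begin{center}
\begin{tabular}{lll}
\hline
Class of systems & Answer & Reference\\
\hline
$n\le3$, on compact sets omitting $0$ & yes, for $\tau'>\tau$ & Theorem~\ref{thm:compact}\\
$n\le3$, $\tau'$-confined for all $\tau'>\tau$, globally & yes, for $\tau'>\tau$ & Theorem~\ref{thm:main}\\
$n=2$, UGS, globally with $\tau'=\tau$ & no & Example~\ref{ex:end}\\
$n\ge4$, UGS, globally with any $\tau'$ & no & Example~\ref{ex:four}\\
linear, irreducible or planar, decay rate $\rho$ & yes, same $\tau$ and $\rho$ & Theorem~\ref{thm:linear}\\
linear, reducible, $n=3$ & no & Example~\ref{ex:cascade}\\
\hline
\end{tabular}
\end{center}

The vector fields of Example~\ref{ex:four} are smooth but not analytic. We do not know whether Theorem~\ref{thm:compact} holds for analytic systems in dimension four and higher.

\appendix

\section{Random Curves on the Sphere}\label{app:sphere}

A \emph{triod} is a homeomorphic image of the letter Y. A \emph{Peano continuum} is a continuous image of $[0,1]$. We use the classical fact that a Peano continuum containing no triod is a point, an arc or a Jordan curve~\cite[8.40]{Nad}. The first lemma is the usual proof of Moore's theorem~\cite{Moore}, stated for random sets.

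\begin{lemma}\label{lem:triod}
Let $Z$ be a random compact subset of $\Sph$. If two independent copies of $Z$ are almost surely disjoint, then $Z$ almost surely contains no triod.
\end{lemma}
\begin{proof}
Fix a countable base of open spherical caps and, on the boundary of each, a countable base of arcs. A \emph{type} is one of these caps $D$ together with three disjoint basic arcs $I_1,I_2,I_3\subset\partial D$. A triod has this type if it has one free end in each $I_l$ and all its other points lie in $D$. Every triod contains one of some type: take a small cap around the branch point, and cut each leg where it first reaches the boundary.

Two triods of the same type intersect. Indeed, the first splits $\overline D$ into three components. Each of them meets $\partial D$ only between two consecutive free ends, and so misses one of the $I_l$. The second triod is connected and meets all three arcs.

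For a given type, the event that $Z$ contains a triod of that type is an analytic set, hence measurable. If it has probability $q$, two independent copies intersect with probability at least $q^2$. So $q=0$, and there are only countably many types.
\end{proof}

\begin{lemma}\label{lem:current}
Let $\lambda:\R\to\Sph$ be a random injective curve, parametrized by arclength, whose law is invariant and ergodic under shifts of the parameter. Then $\E[\lambda'(0)\mid\lambda(0)]=0$.
\end{lemma}
\begin{proof}
By stationarity, $\lambda'(0)$ exists and is a unit vector almost surely. For distinct $a,b$ in the Riemann sphere, let $\omega_{a,b}$ be the $1$-form $d\arg\frac{z-a}{z-b}$. Its norm at $z$ is at most an absolute constant times $\operatorname{dist}(z,a)^{-1}+\operatorname{dist}(z,b)^{-1}$.

Call $a$ \emph{admissible} if $\E[\operatorname{dist}(\lambda(0),a)^{-1}]<\infty$. By Fubini's theorem, Lebesgue-almost every $a$ is admissible. For such $a$, the function $r\mapsto\operatorname{dist}(\lambda(r),a)^{-1}$ is almost surely locally integrable, so the Lipschitz curve $\lambda$ misses $a$. We claim that
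\begin{equation}\label{eq:wind}
\E[\omega_{a,b}(\lambda'(0))]=0\qquad\text{for all admissible }a\ne b.
\end{equation}
Suppose not. Lift $\lambda$ to a curve $\Lambda$ in the universal cover $\R^2$ of $\Sph\setminus\{a,b\}$, whose first coordinate is $\arg\frac{z-a}{z-b}$. By Birkhoff's theorem, this coordinate of $\Lambda(r)$ tends to opposite infinities as $r\to\pm\infty$. Hence $\Lambda$ is a properly embedded line, and it separates the plane into an upper and a lower component. Disjoint lines of this kind are totally ordered by ``lying above'', and horizontal translations preserve the order.

The lifts $\Lambda_k=\Lambda+(2\pi k,0)$ are pairwise disjoint because $\lambda$ is injective, so they are strictly monotone in $k$. The open region between $\Lambda_{-1}$ and $\Lambda_1$ therefore contains $\Lambda$ and meets no other lift. Take a bounded neighborhood of $\Lambda(0)$ in this region. The point $\lambda(r)$ lies in its projection only when $\Lambda(r)$ lies in the neighborhood itself, and this happens only for bounded $r$. That contradicts Poincar\'e recurrence and proves~\eqref{eq:wind}.

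Let $\beta$ be a smooth $1$-form on $\Sph$, and set $\widetilde\beta=\frac1{2\pi}\int_{a\in\Sph}\omega_{a,b}\,d\beta(a)$. This form does not depend on $b$, because $\omega_{a,b}-\omega_{a,b'}=\omega_{b',b}$ and $\int d\beta=0$. In the chart with $b=\infty$, it is the convolution of $\frac1{2\pi}d\arg z$ with the density of $d\beta$. So it is smooth and $d\widetilde\beta=d\beta$. Thus $\beta-\widetilde\beta$ is exact, and $\E[(\beta-\widetilde\beta)(\lambda'(0))]=0$ by stationarity. Taking $b$ admissible, Fubini's theorem and~\eqref{eq:wind} give $\E[\widetilde\beta(\lambda'(0))]=0$. Hence $\E[\beta(\lambda'(0))]=0$ for every $\beta$, which is the assertion.
\end{proof}

\section{Proof of the Closing Lemma}\label{app:closing}

We prove Proposition~\ref{prop:closing}. Let $K\subset\R^n\setminus\{0\}$ be a compact set containing the given solution. Fix $\tau\in(0,\theta)$ and suppose that there is no $\tau$-cycle.

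The plan is to project trajectories along the orbits of $f_1$ onto a sphere. When two points have the same projection, mode $1$ leads from the higher one to the lower one. We will find two long, slowly switching pieces that can be joined into a loop by two such descents.

We use Kingman's theorem~\cite{King} in the following form. Let $a(s,t)\ge0$ be a stationary subadditive process over an ergodic flow, with $\sup_{0\le s\le t\le1}a(s,t)$ integrable. Then $a(0,t)/t$ and $a(-t,0)/t$ converge almost surely to $\inf_{t>0}\E[a(0,t)]/t$ as $t\to\infty$.

\medskip\noindent\emph{Step 1: Projection and height.}
A partition of unity with small coefficients gives a positive smooth function $\kappa$ on $\R^n\setminus\{0\}$ such that $g=\kappa f_1$, with $g(0)=0$, is globally Lipschitz. In $\R^n\setminus\{0\}$ the field $g$ has the same oriented orbits as $f_1$, so the origin is globally asymptotically stable for $g$. If $n<3$, identify $\R^n$ with $\R^n\times\{0\}\subset\R^3$ and extend $g$ by $\dot z=-z$.

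By the smooth converse Lyapunov theorem~\cite{LSW}, there is a smooth, positive definite, radially unbounded $V$ on $\R^3$ with $\langle\nabla V,g\rangle<0$ off the origin. Each nonzero orbit of $g$ crosses the compact surface $\{V=1\}$ exactly once, and transversally. This surface is therefore homotopy equivalent to $\R^3\setminus\{0\}$, hence diffeomorphic to $\Sph$. Projection along orbits gives a locally Lipschitz map $P:\R^3\setminus\{0\}\to\Sph$. For $x,y\in K$, write
\[
x\succeq y\quad\Longleftrightarrow\quad P(x)=P(y)\ \text{ and }\ V(x)\ge V(y).
\]
If $x\succeq y$, then $y=\Phi_1(t,x)$ for some $t\ge0$.

\medskip\noindent\emph{Step 2: An ergodic measure with few switches.}
Let $\Omega$ be the compact metrizable space of curves $\xi:\R\to K$ with Lipschitz constant at most $\max_{i\in\cI,x\in K}|f_i(x)|$. It carries the shifts $\sT_t\xi=\xi(t+\cdot)$. Put $p_\xi=P\circ\xi$ and $h_\xi=V\circ\xi$. The curves $p_\xi$ are uniformly Lipschitz.

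Let $\nu_\xi(s,t)$ be the least number of switches of a signal for which $\xi$ solves~\eqref{eq:sys} on $[s,t]$, with value $\infty$ if there is no such signal. By Remark~\ref{rem:limit}, it is lower semicontinuous in $\xi$. It is monotone in the interval, and $\nu+1$ is subadditive.

Fix $l\ge1$ with $l/\theta+1<l/\tau$. Extend the given solution by a constant to negative times, obtaining $\xi_0\in\Omega$. Then
\[
\int_0^T\nu_{\xi_0}(s,s+l)\,ds\le l\,N_\sigma(0,T+l)\le l(T+l)/\theta.
\]
Any weak limit point, as $T\to\infty$, of the empirical measures of $(\sT_s\xi_0)_{0\le s\le T}$ is invariant. By semicontinuity, $\nu(0,l)$ has mean at most $l/\theta$ under it. The same is then true under some ergodic component $\mu$. Set
\[
c_\xi(s,t)=\tau\big(\nu_\xi(s,t)+2\big)-(t-s).
\]
By Kingman's theorem applied to $\nu+1$, for $\mu$-almost every $\xi$ the numbers $c_\xi(s,t)$ are finite, and they tend to $-\infty$ when $t\to\infty$ with $s$ fixed and when $s\to-\infty$ with $t$ fixed. Call such curves \emph{typical}. Typical curves $\xi,\zeta$ have two properties.
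\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item For every $s$, the relation $\xi(t)\succeq\xi(s)$ fails for all large $t$.
\item If $\zeta(t')\succeq\xi(s')$ for some $s',t'$, there are no sequences $t_k\to\infty$ and $s_k\to-\infty$ with $\xi(t_k)\succeq\zeta(s_k)$.
\end{enumerate}
To see (C2), follow $\xi$ on $[s',t_k]$, use mode $1$ to reach $\zeta(s_k)$, follow $\zeta$ on $[s_k,t']$, and use mode $1$ to return to $\xi(s')$. Repeated periodically, this loop has at most $\nu_\xi(s',t_k)+\nu_\zeta(s_k,t')+4$ switches per period. Its period is at least $(t_k-s')+(t'-s_k)$. For large $k$ we have $c_\xi(s',t_k)+c_\zeta(s_k,t')\le0$, so the loop is a $\tau$-cycle, which we have excluded. The same argument with one piece gives (C1).

\medskip\noindent\emph{Step 3: Independent curves have disjoint projections.}
Let $E_k$ be the closed set of pairs $(\xi,\zeta)$ with $\xi(t)\succeq\zeta(s)$ for some $s,t\in[-k,k]$, and let $E=\bigcup_kE_k$. The set $E$ is invariant under shifting either curve separately, so it has $\mu\otimes\mu$-measure $0$ or $1$. Suppose that the measure is $1$. For almost every $(\xi,\zeta)$ we then have $(\zeta,\xi)\in E$. By Poincar\'e recurrence, the orbit of $(\xi,\zeta)$ under $\sT_1\times\sT_{-1}$ also returns infinitely often to some $E_k$. This contradicts (C2), so $E$ is null. Since any two points with the same projection are comparable,
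\begin{equation}\label{eq:disj}
p_\xi(\R)\cap p_\zeta(\R)=\emptyset\qquad\text{for $\mu\otimes\mu$-almost every }(\xi,\zeta).
\end{equation}
In particular, $p_\xi$ is almost surely nonconstant; otherwise ergodicity would make it the same constant for almost all $\xi$. We also obtain the following property.
\begin{itemize}
\item[(T)] If a random pair $(\xi,\zeta)$ has both marginals absolutely continuous with respect to $\mu$, then almost surely none of the sets $p_\xi([-k,k])\cup p_\zeta([-k,k])$, $k\in\N$, contains a triod.
\end{itemize}
Indeed, take two independent copies of the pair. By~\eqref{eq:disj}, each projected curve of the first copy misses each projected curve of the second, so Lemma~\ref{lem:triod} applies.

\medskip\noindent\emph{Step 4: The projected range grows linearly.}
Let $H=\max_KV$ and, with $\sup\emptyset=0$, define the Borel function
\[
\delta(\xi)=\max\big\{0,\ h_\xi(0)-\sup\{h_\xi(t)\mid t>0,\ p_\xi(t)=p_\xi(0)\}\big\}.
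\]
Fix $q\in\Sph$, and call the times $t$ with $p_\xi(t)=q$ \emph{visits}. As $t$ runs over the visits, the intervals $(h_\xi(t)-\delta(\sT_t\xi),\,h_\xi(t)]$ are pairwise disjoint subsets of $(0,H]$. The area formula gives
\begin{equation}\label{eq:area}
\int_0^T\delta(\sT_t\xi)\,|p_\xi'(t)|\,dt=\int_{\Sph}\ \sum_{t\in[0,T],\ p_\xi(t)=q}\delta(\sT_t\xi)\,d\cH^1(q)\le H\,\cH^1(p_\xi([0,T])).
\end{equation}
It also shows that, for $\cH^1$-almost every $q\in p_\xi(\R)$, the visits form a locally finite set. Let $\xi$ be typical, and take such a $q$ and a visit $s$. If infinitely many visits follow $s$, then by (C1) one of them, $s_1$, is strictly lower than $s$, and all but finitely many of them are lower than $s_1$. So in every case the visits at times $\ge s$ include a last highest one, $t$, and $\delta(\sT_t\xi)>0$.

Since $\cH^1(p_\xi(\R))>0$, it follows that $\int_\R\delta(\sT_t\xi)|p'_\xi(t)|\,dt>0$ almost surely. The stationary integrand thus has positive mean. Birkhoff's theorem and~\eqref{eq:area} yield
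\begin{equation}\label{eq:range}
\liminf_{T\to\infty}\frac1T\,\cH^1(p_\xi([0,T]))>0\qquad\mu\text{-almost surely}.
\end{equation}

\medskip\noindent\emph{Step 5: The projection drifts along an injective curve.}
Apply (T) with $\zeta=\xi$. Each set $p_\xi([-k,k])$ is then a point, an arc or a Jordan curve, and has finite length. If one of them were a Jordan curve, all later ones would equal it, contrary to~\eqref{eq:range}. So for large $k$ they form an increasing sequence of rectifiable arcs, and we can write
\[
p_\xi=\lambda_\xi\circ\ell_\xi,\qquad\ell_\xi(0)=0.
\]
Here $\ell_\xi:\R\to\R$ is Lipschitz, uniformly in $\xi$, and $\lambda_\xi$ is an injective arclength parametrization defined on $\ell_\xi(\R)$. This representation is unique up to orientation.

The number $d_\xi(s,t)=|\ell_\xi(t)-\ell_\xi(s)|$ is the least length of a path in $p_\xi([s,t])$ joining $p_\xi(s)$ to $p_\xi(t)$. It is therefore lower semicontinuous in $\xi$, and it is stationary and subadditive. By Kingman's theorem, $|\ell_\xi(t)|/|t|$ tends to a constant $\bar v$ as $t\to\pm\infty$. By~\eqref{eq:range}, $\bar v>0$. By stationarity $d_\xi(-t,t)/(2t)\to\bar v$ in probability, so $\ell_\xi$ has opposite signs near $+\infty$ and $-\infty$.

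Choose the orientation for which $\ell_\xi(t)/t\to\bar v$. Then $\lambda_\xi$ is defined on all of $\R$. The formula $\ell_\xi(t)=\lim_{s\to-\infty}(d_\xi(s,t)-d_\xi(s,0))$ shows that $\ell_\xi$, and hence $\lambda_\xi$, depend measurably on $\xi$. From now on we work on the shift-invariant set of full measure where all this holds.

\medskip\noindent\emph{Step 6: Change of time.}
We use the standard time change of a flow by an additive functional. Set
\[
t_\xi(r)=\min\{t\in\R\mid\ell_\xi(t)=r\},\qquad\sS_r\xi=\sT_{t_\xi(r)}\xi,\qquad M_\xi(t)=\max_{s\le t}\ell_\xi(s).
\]
Then $\sS_r\sS_{r'}=\sS_{r+r'}$ and $\lambda_{\sS_r\xi}=\lambda_\xi(r+\cdot)$. Also $t_\xi(r)\to\pm\infty$ as $r\to\pm\infty$. The function $M_\xi$ is Lipschitz and nondecreasing, with stationary increments. Define a measure $\hat\mu\ll\mu$ by
\[
\int F\,d\hat\mu=\frac1{\bar v}\int_\Omega\int_0^1F(\sT_t\xi)\,M_\xi'(t)\,dt\,d\mu(\xi).
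\]
For bounded Borel $F$, the substitution $r=M_\xi(t)$ gives $\int_0^TF(\sT_t\xi)M'_\xi(t)\,dt=\int_{M_\xi(0)}^{M_\xi(T)}F(\sS_r\xi)\,dr$. Since $M_\xi(T)/T\to\bar v$, Birkhoff's theorem yields
\[
\lim_{R\to\infty}\frac1R\int_0^RF(\sS_r\xi)\,dr=\int F\,d\hat\mu\qquad\text{for $\mu$-almost every }\xi.
\]
Taking $F=1$ shows that $\hat\mu$ is a probability. Replacing $F$ by $F\circ\sS_r$ shows that it is $\sS$-invariant. The limit is constant $\hat\mu$-almost everywhere, so $\hat\mu$ is ergodic for $\sS$.

\medskip\noindent\emph{Step 7: Each projected curve is travelled in both directions.}
Under $\hat\mu$, the curve $\lambda_\xi$ satisfies the hypotheses of Lemma~\ref{lem:current}. Let $\xi$ and $\zeta$ both have law $\hat\mu$ and be conditionally independent given a common value $\lambda_\xi(0)=\lambda_\zeta(0)$. By (T), the Peano continua $\lambda_\xi([-k,k])\cup\lambda_\zeta([-k,k])$, $k\ge1$, contain no triod. Their lengths are finite and unbounded, so, as in Step~5, they are all arcs. Two injective arclength parametrizations through the same point of an arc agree up to orientation. Hence $\lambda_\zeta=\lambda_\xi$ or $\lambda_\zeta=\lambda_\xi(-\,\cdot)$, almost surely.

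The conditional law of $\lambda_\xi$ given $\lambda_\xi(0)$ is therefore carried by one curve and its reversal. Their velocities at $0$ are opposite unit vectors, so by Lemma~\ref{lem:current} they have equal weights. Consequently, $\lambda_\xi$ and $\lambda_\xi(-\,\cdot)$ have the same law under $\hat\mu$.

\medskip\noindent\emph{Step 8: Closing the loop.}
By Step~7 we can choose a new pair $(\xi,\zeta)$, with both marginals equal to $\hat\mu$, conditionally independent given a common value $\lambda_\xi=\lambda_\zeta(-\,\cdot)$. The maps $\sS_r$ on the first coordinate and $\sS_{-r}$ on the second both shift this common curve by $r$. So the joint law is invariant under $\sS_r\times\sS_{-r}$.

For every $r$, the points $\xi(t_\xi(r))$ and $\zeta(t_\zeta(-r))$ have the same projection $\lambda_\xi(r)$. Their difference in height,
\[
\Delta(r)=h_{\sS_r\xi}(0)-h_{\sS_{-r}\zeta}(0),
\]
is a bounded stationary process. Its time average is almost surely $0$, because both marginals equal the ergodic measure $\hat\mu$. Thus $\Delta(0)$ has mean zero on almost every ergodic component of the joint law. On such a component, both $\{\Delta(0)\ge0\}$ and $\{\Delta(0)\le0\}$ have positive measure. Almost surely, then, there are $r_0$ and $r_k\to\infty$ with $\Delta(r_0)\le0\le\Delta(r_k)$, that is,
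\[
\zeta(t_\zeta(-r_0))\succeq\xi(t_\xi(r_0)),\qquad\xi(t_\xi(r_k))\succeq\zeta(t_\zeta(-r_k)).
\]
Here $t_\xi(r_k)\to\infty$ and $t_\zeta(-r_k)\to-\infty$, and both curves are typical since $\hat\mu\ll\mu$. This contradicts (C2). A $\tau$-cycle therefore exists, and Proposition~\ref{prop:closing} is proved.\qed

\end{document}
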